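\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bT}{\overline\Theta}

\title{A short proof of the scaling limits and fluctuations of\\ online least-squares SGD with smooth covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balasubramanian, Ghosal and He showed that online least-squares Stochastic Gradient Descent (SGD) with smooth covariance has a function-valued high-dimensional limit, which is ballistic, diffusive or purely random according to the noise level. They also identified the fluctuations around the ballistic limit. We give one short proof of both theorems, in the same uniform topology and in all regimes. The interpolated iterates solve an exact linear Volterra equation whose coefficients are two random walks in a Hilbert space. Donsker's theorem applies to these walks, and an integration by parts and Gronwall's inequality carry the convergence over to SGD. No moment of the iterates is estimated, and the data need four moments instead of eight. We also correct two slips in the original statements.
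\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Stochastic Gradient Descent (SGD) goes back to \citet{RM}. Linear regression is a setting in which its whole trajectory can be described as the dimension grows. Given inputs $x^t\in\R^d$ and responses $y^t=\langle x^t,\theta^*\rangle+\varepsilon^t$, online least-squares SGD with step-size $\eta>0$ is the iteration $\theta^{t+1}=\theta^t+\eta(y^t-\langle x^t,\theta^t\rangle)x^t$. Its error $\Delta\theta^t=\theta^t-\theta^*$ satisfies
\begin{equation}\label{eq:sgd}
\Delta\theta^{t+1}_i=\Delta\theta^t_i-\eta\sum_{j=1}^d x^t_ix^t_j\,\Delta\theta^t_j+\eta\,x^t_i\varepsilon^t,\qquad 1\le i\le d.
\end{equation}

\citet{BGH}, henceforth BGH, treat $i/d$ as a space variable. They prove a scaling limit for \eqref{eq:sgd} (their Theorem~1.6) and a fluctuation theorem (their Theorem~1.10). Their proof bounds fourth moments of the space and time increments of the iterates, deduces tightness, and identifies the limit of each term in a weak formulation. These steps are then repeated for the fluctuations, and the limit equations are solved by a stochastic Picard iteration. Together this takes more than thirty pages.

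The purpose of this paper is a much shorter proof. The data enter \eqref{eq:sgd} only through $x^t\varepsilon^t$ and $x^t\otimes x^t$. Under the smoothness assumption, these are discretizations of i.i.d.\ vectors in a Hilbert space that does not depend on $d$ and whose norm controls the supremum norm. Their partial sums therefore obey Donsker's theorem, whatever the relation between the dimension and the number of steps. Since \eqref{eq:sgd} is linear, the iterates and their fluctuations solve the same equation with different right-hand sides, and one continuity statement for that equation gives both theorems.

\subsection{Preliminaries}\label{sec:prelim}

Fix $\tau>0$. All limits are taken along a sequence, indexed by $n$, on which the dimension $d$ and the number $T$ of steps per unit time tend to infinity. The dependence of $d,T,\eta$, and of the parameters $\sigma,\gamma$ below, on $n$ is suppressed. We write $\|\cdot\|$ for the supremum norm on any domain and $\Rightarrow$ for weak convergence. The symbols $o_P$ and $O_P$ refer to this norm. Let
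\[
\cC=C([0,\tau]\times[0,1])=C([0,\tau];C([0,1])).
\]
A function of $x\in[0,1]$ alone is regarded as constant in time, and a dot denotes a time derivative.

\medskip\noindent\textbf{Space-time interpolation.}
For $f\in\R^d$, let $I_df$ be the piecewise linear function that equals $f_i$ at $i/d$ and is constant on $[0,1/d]$. For a function $f$ of $x$, we define $I_df$ using $f_i=f(i/d)$. The process studied by BGH is the element $\bT_n$ of $\cC$ with $\bT_n(t/T,\cdot)=I_d\Delta\theta^t$ that is linear in time between multiples of $1/T$.

The number $I_df(x)$ is a convex combination of values of $f$ at points within $1/d$ of $x$. In particular $\|I_df\|\le\|f\|$. We will use the following consequence of the Arzel\`a--Ascoli theorem: for random continuous functions $v_n$ on a compact box,
\begin{equation}\label{eq:AA}
(v_n)\text{ tight}\quad\text{implies}\quad \sup_{|p-q|_\infty\le 1/d}|v_n(p)-v_n(q)|=o_P(1).
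\end{equation}

\subsection{Assumptions}

\begin{assumption}[Data]\label{ass:data}
We have $x^t_i=W_t(i/d)$, where $W_0,W_1,\dots$ are i.i.d.\ copies of a centered random field $W$ on $[0,1]$. The noise is $\varepsilon^t=\sigma e_t$, where the $e_t$ are i.i.d.\ with a law that may depend on $n$, and $\E e_t=0$, $\E e_t^2=1$, $\sup_n\E e_t^4<\infty$. The fields, the noises and the initial data are independent.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For some constant $C$ and all $x,y\in[0,1]$,
\begin{equation}\label{eq:smooth}
\E|W(x)|^4\le C^4,\qquad \E|W(x)-W(y)|^4\le C^4|x-y|^4.
\end{equation}
\end{assumption}

Put $A(x,y)=\E[W(x)W(y)]$, $B(x,z,y,z')=\E[W(x)W(z)W(y)W(z')]$ and
\begin{equation}\label{eq:Btilde}
\tilde B(x,z,y,z')=B(x,z,y,z')-A(x,z)A(y,z').
\end{equation}
By Cauchy--Schwarz, $A$ is bounded and Lipschitz.

Assumption~\ref{ass:data} is the model of BGH, who use the independence of the initial data implicitly. The inequalities \eqref{eq:smooth} follow from their first and last conditions on $B$. We do not need their conditions on eighth moments. Their condition $A(x,\cdot)\in C^1$ is used only for the regularity assertion in Theorem~\ref{thm:limit}.

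\subsection{Main results}

We state the two theorems of BGH under these weaker assumptions. BGH impose moment bounds on the initial data and pass to a convergent subsequence. We assume the convergence directly, and Lemma~\ref{lem:init} shows that this covers their hypotheses. All equations are understood in integrated form.

\subsubsection{Scaling limits}

\begin{thm}[Scaling limits]\label{thm:limit}
Let Assumptions~\ref{ass:data} and~\ref{ass:smooth} hold, and suppose $\bT_n(0,\cdot)\Rightarrow\Theta_0$ in $C([0,1])$. Let $\xi_1$ be a continuous centered Gaussian field, independent of $\Theta_0$, with
\begin{equation}\label{eq:cov1}
\E[\xi_1(s,x)\xi_1(s',y)]=(s\wedge s')A(x,y).
\end{equation}
Let $\alpha,\beta\in(0,\infty)$. In each case below $\bT_n\Rightarrow\Theta$ in $\cC$, where $\Theta$ is the pathwise unique solution in $\cC$ of the stated equation with initial value $\Theta_0$.
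\begin{enumerate}
\item \textbf{Low noise.} If $\sigma^2/(d^2T)\to0$ and $\eta dT\to\alpha$, the equation is
\begin{equation}\label{eq:ode}
\partial_s\Theta(s,x)=-\alpha\int_0^1A(x,y)\Theta(s,y)\dd y.
\end{equation}
If $A(x,\cdot)\in C^1([0,1])$ for each $x$, then $\Theta-\Theta_0\in C^1([0,\tau];C^1([0,1]))$. Thus $\Theta$ lies in this space exactly when $\Theta_0\in C^1([0,1])$.
\item \textbf{Moderate noise.} If $\sigma^2/(d^2T)\to\beta^2$ and $\eta dT\to\alpha$, the equation is
\[
\mathrm d\Theta(s,x)=-\alpha\int_0^1A(x,y)\Theta(s,y)\dd y\dd s+\alpha\beta\dd\xi_1(s,x).
\]
\item \textbf{High noise.} If $\sigma^2/(d^2T)\to\infty$ and $\eta\sigma\sqrt T\to\alpha$, the equation is $\mathrm d\Theta(s,x)=\alpha\dd\xi_1(s,x)$.
\end{enumerate}
\end{thm}

\begin{rem}
BGH assert $\Theta\in C^1([0,\tau];C^1([0,1]))$ without requiring $\Theta_0\in C^1$. Example~\ref{eg:C1} shows that their hypotheses do not imply this.
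\end{rem}

\subsubsection{Fluctuations}

Let $\Theta_0$ be a continuous function of bounded variation. It may be random, in which case it counts as part of the initial data in Assumption~\ref{ass:data}. Let $\Theta$ solve \eqref{eq:ode} from $\Theta_0$, and for a scaling parameter $\gamma>0$ set
\[
U_n=\gamma(\bT_n-\Theta).
\]

\begin{thm}[Fluctuations]\label{thm:fluc}
Let Assumptions~\ref{ass:data} and~\ref{ass:smooth} hold, let $\eta=\alpha/(dT)$, and suppose $(\Theta_0,U_n(0,\cdot))\Rightarrow(\Theta_0,U_0)$ in $C([0,1])^2$. Assume that, for some $\zeta,\beta\in[0,\infty)$,
\begin{equation}\label{eq:scal}
\frac{\gamma}{d}\to0,\qquad \frac{\gamma}{\sqrt T}\to\zeta,\qquad \frac{\gamma\sigma}{d\sqrt T}\to\beta.
\end{equation}
Then $U_n\Rightarrow U$ in $\cC$, where $U$ is the pathwise unique solution in $\cC$, with initial value $U_0$, of
\begin{equation}\label{eq:sde}
\mathrm dU(s,x)=-\alpha\int_0^1A(x,y)U(s,y)\dd y\dd s+\alpha\beta\dd\xi_2(s,x)+\alpha\zeta\dd\xi_3(s,x).
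\end{equation}
Given $(\Theta_0,U_0)$, the fields $\xi_2,\xi_3$ are independent, continuous, centered and Gaussian. The covariance of $\xi_2$ is \eqref{eq:cov1}, and that of $\xi_3(s,x)$ and $\xi_3(s',y)$ is
\begin{equation}\label{eq:cov3}
\int_0^{s\wedge s'}\!\!\int_0^1\!\!\int_0^1\Theta(r,z)\Theta(r,z')\tilde B(x,z,y,z')\dd z\dd z'\dd r.
\end{equation}
\end{thm}

\begin{rem}
Condition \eqref{eq:scal} contains both regimes of Theorem~1.10 of BGH and the regime of their Remark~1.12.
\begin{enumerate}
\item \textbf{Particle interaction dominates.} Here the last two limits in \eqref{eq:scal} are assumed, and $T=o(d^2)$ gives the first.
\item \textbf{Noise dominates.} Here the last limit is assumed and $\max(d,\sqrt T)\ll\sigma$. Hence $\gamma/d=O(\sqrt T/\sigma)\to0$ and $\gamma/\sqrt T=O(d/\sigma)\to0$, so $\zeta=0$.
\item \textbf{Interpolation error dominates.} Here $\gamma/d\to0$ and $d,\sigma=O(\sqrt T)$, so $\zeta=\beta=0$.
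\end{enumerate}
\end{rem}

\begin{rem}
In place of \eqref{eq:Btilde}, equation (13) of BGH has the kernel $B(x,z,x,z')-A(x,x)A(z,z')$. This is a misprint in the arguments: the kernel must be the covariance of $W(x)W(z)$ and $W(y)W(z')$. See Example~\ref{eg:cov}.
\end{rem}

\subsection{Related work}

The theorems are due to BGH, and we know of no other proof of them. The tools used below are classical. The contribution is the reduction of both theorems to a single invariance principle for the data.

\medskip\noindent\textbf{High- and infinite-dimensional limits of SGD.}
\citet{CP} treat one-pass least-squares SGD with a sample size proportional to the dimension, in a sense of convergence adapted to the risk. \citet{Walk} proved an invariance principle for the Robbins--Monro process in a Hilbert space. \citet{CLNY} bound the weak error of a diffusion approximation to SGD in a fixed Hilbert space.

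\medskip\noindent\textbf{Fixed-dimensional analyses.}
Averaging with Gaussian deviations goes back to \citet{Kh}. The closest precedent we know for Propositions~\ref{prop:exp} and~\ref{prop:transfer} is \citet{EH}. They show, using summation by parts, that $\prod_{k<n}(I+A_k/n)\to e^{A}$ when the matrices $A_k$ have Ces\`aro mean $A$ and bounded mean norm. For SGD in fixed dimension, \citet{KW} obtain a functional limit from the continuity of a linear solution map. \citet{LW} combine integration by parts with bounds in terms of the total Gram norm and the centered Gram sums, which correspond to $\Lambda_n$ and $G_n$ below.

\medskip\noindent\textbf{Other tools.}
Deducing convergence from stability and from consistency on a dense set is the argument of \citet{LR}. That mean-square smoothness gives Sobolev sample paths is known; see \citet{Sch}. Donsker's theorem in infinite dimensions is also known; see \citet{Ku}. We prove the versions we need, the latter by the usual projection argument.

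\section{Initial conditions and examples}\label{sec:examples}

The hypothesis of BGH on the initial data is that, for constants $R,L$ and all grid points in $[0,1]$,
\begin{equation}\label{eq:init}
\E|v_n(i/d)|^4\le R^4,\qquad \E|v_n(i/d)-v_n((i-1)/d)|^4\le L^4d^{-4}.
\end{equation}
It is imposed on $v_n=\bT_n(0,\cdot)$ in both theorems, and also on $v_n=U_n(0,\cdot)$ in the second.

\begin{lemma}\label{lem:init}
If $\bT_n(0,\cdot)$ satisfies \eqref{eq:init}, then it is tight in $C([0,1])$, and each subsequential limit $\Theta_0$ has bounded variation almost surely. If moreover $\Theta_0$ is deterministic, $\gamma/d\to0$ and $U_n(0,\cdot)$ satisfies \eqref{eq:init}, then $U_n(0,\cdot)$ is tight.
\end{lemma}

The lemma is proved in Section~\ref{sec:initproof}. It shows that our theorems apply along the subsequences that BGH select. Their fluctuation theorem describes $\xi_3$ as Gaussian with a covariance computed from $\Theta$, and so treats $\Theta_0$ as deterministic. For random $\Theta_0$, Theorem~\ref{thm:fluc} applies along subsequences whenever $U_n(0,\cdot)$ is tight. This tightness is necessary for $U_n$ to converge, and Example~\ref{eg:random} shows that it must then be assumed.

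In the following examples $\Delta\theta^0_i=\Theta_0(i/d)$, and $g_1,g_2$ are independent standard Gaussians.

\begin{eg}\label{eg:C1}
Let $W\equiv g_1$ and $\Theta_0(x)=|x-\frac12|$. The hypotheses of Theorem~1.6 of BGH hold, but the solution $\Theta(s,x)=|x-\frac12|-\frac14(1-e^{-\alpha s})$ of \eqref{eq:ode} is not $C^1$ in $x$.
\end{eg}

\begin{eg}\label{eg:cov}
Let $W(x)=g_1\cos2\pi x+g_2\sin2\pi x$ and $\Theta_0(x)=\cos2\pi x$, so that $\Theta(r,\cdot)=e^{-\alpha r/2}\Theta_0$. At $x=\frac14$, the random drift $W(x)\int_0^1W(z)\Theta(r,z)\dd z$ equals $\frac12e^{-\alpha r/2}g_1g_2$. Its variance $\frac14e^{-\alpha r}$ is the rate given by \eqref{eq:cov3}, whereas the printed kernel gives $0$.
\end{eg}

\begin{eg}\label{eg:random}
Let $\Theta_0(x)=\min(|x-V|,\frac14)^{4/5}$, with $V$ uniform on $[\frac13,\frac23]$. Then $\sup_x\E|\Theta_0'(x)|^4<\infty$, and $U_n(0,\cdot)$ vanishes on the grid for $d\ge12$. So both instances of \eqref{eq:init} hold. However, $U_n(0,V)\ge\gamma\operatorname{dist}(V,d^{-1}\mathbb Z)^{4/5}$, which tends to infinity in probability if $\gamma=\sqrt T\sim d^{9/10}$.
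\end{eg}

\section{Proof overview}

By Lemma~\ref{lem:sobolev} below, we may take $W$ continuous with $\E\|W\|^4<\infty$. Define the empirical kernel $A_n(r,x,y)=W_{\lfloor rT\rfloor}(x)W_{\lfloor rT\rfloor}(y)$ and the two interpolated random walks
\[
Z_n(s,x)=\sqrt T\int_0^se_{\lfloor rT\rfloor}W_{\lfloor rT\rfloor}(x)\dd r,\qquad
G_n(s,x,y)=\sqrt T\int_0^s\big(A_n(r,x,y)-A(x,y)\big)\dd r.
\]
Write $r_T=\lfloor rT\rfloor/T$ and $y_d=\lceil yd\rceil/d$. With $I_d$ acting in $x$, define operators on $\cC$ by
\[
\cK u(s,x)=\int_0^s\!\!\int_0^1A(x,y)u(r,y)\dd y\dd r,\qquad
\cK_nu(s,x)=I_d\int_0^s\!\!\int_0^1A_n(r,x,y_d)u(r_T,y_d)\dd y\dd r.
\]
Since $\sum_{j=1}^dh(j/d)=d\int_0^1h(y_d)\dd y$, summing \eqref{eq:sgd} over $t$ and interpolating gives the exact identity
\begin{equation}\label{eq:exact}
(1+a_n\cK_n)\bT_n=\bT_n(0,\cdot)+b_nI_dZ_n,\qquad a_n=\eta dT,\quad b_n=\eta\sigma\sqrt T.
\end{equation}
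Directly from the definition of $\cK_n$,
\begin{equation}\label{eq:bound}
\|\cK_nu(s,\cdot)\|\le\frac1T\sum_{0\le t<sT}\|W_t\|^2\,\|u(t/T,\cdot)\|\le\Lambda_n\|u\|,\qquad
\Lambda_n=\frac1T\sum_{0\le t<\tau T}\|W_t\|^2.
\end{equation}
Here $\Lambda_n=O_P(1)$, because $\E\Lambda_n\le(\tau+1)\E\|W\|^2$.

\subsection{Existence and uniqueness of the solutions}\label{sec:exist}

In integrated form, every limit equation above reads $(1+a\cK)u=F$, where $a\ge0$ and $F\in\cC$ is the initial value plus the noise. By induction, $\|\cK^ku(s,\cdot)\|\le(\|A\|s)^k\|u\|/k!$. Hence $1+a\cK$ has the bounded inverse $\sum_{k\ge0}(-a\cK)^k$ on $\cC$. Each equation therefore has exactly one solution for every realization of $F$, and the solution up to time $s$ depends only on $F$ up to time $s$.

\subsection{For Theorems~\ref{thm:limit} and~\ref{thm:fluc}}

Three propositions let us pass to the limit in \eqref{eq:exact}. They are stated under Assumptions~\ref{ass:data} and~\ref{ass:smooth}.

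\begin{prop}[Invariance principle]\label{prop:donsker}
In the supremum norm, $(Z_n,G_n)\Rightarrow(Z,G)$, where $Z$ and $G$ are independent continuous centered Gaussian fields, $Z$ has covariance \eqref{eq:cov1}, and
\[
\E[G(s,x,z)G(s',y,z')]=(s\wedge s')\tilde B(x,z,y,z').
\]
\end{prop}

For continuous $g$ and for $u\in\cC$ with $\dot u\in\cC$, put
\[
Q(g,u)(s,x,y)=g(s,x,y)u(s,y)-\int_0^sg(r,x,y)\dot u(r,y)\dd r,\qquad J(g,u)=\int_0^1Q(g,u)(\cdot,\cdot,y)\dd y.
\]
Both are continuous functions of $(g,u,\dot u)$ in the supremum norm.

\begin{prop}[Expansion]\label{prop:exp}
Let $u$ be a random element of $\cC$, not depending on $n$. Suppose that almost surely $\dot u\in\cC$ and the total variation of $u(s,\cdot)$ is bounded in $s$. Then
\[
(\cK_n-\cK)u=T^{-1/2}J(G_n,u)+o_P(T^{-1/2})+O_P(d^{-1}).
\]
In particular, $(\cK_n-\cK)u=o_P(1)$.
\end{prop}

\begin{prop}[Continuity]\label{prop:transfer}
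Let $0\le a_n\to a<\infty$, and let $u_n$ be random elements of $\cC$. If $(1+a_n\cK_n)u_n\Rightarrow F$ in $\cC$, then $u_n\Rightarrow(1+a\cK)^{-1}F$ in $\cC$.
\end{prop}

The only central limit theorem we quote is the finite-dimensional one below. It is a special case of \citet[Theorem~7.1.4]{EK}.

\begin{thm}[Donsker's theorem for arrays]\label{thm:fd}
For each $n$, let $Y_0,Y_1,\dots$ be i.i.d.\ centered vectors in $\R^m$. Suppose that their covariance $\Gamma$ does not depend on $n$, and that $|Y_0|^2$ is uniformly integrable in $n$. Then $s\mapsto\sqrt T\int_0^sY_{\lfloor rT\rfloor}\dd r$ converges weakly in $C([0,\tau];\R^m)$ to Brownian motion with covariance $\Gamma$.
\end{thm}

\section{Proofs for the scaling limits}

\subsection{Invariance principle for the data}

Let $H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $\|f\|_H^2=f(0)^2+\int_0^1f'(x)^2\dd x<\infty$. With $k_x(z)=1+x\wedge z$, we have
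\[
f(x)=\langle f,k_x\rangle_H,\qquad \|k_x\|_H^2\le2,\qquad \|k_x-k_y\|_H^2=|x-y|.
\]
So $H$ maps boundedly into $C([0,1])$. Likewise, $g(x,y)=\langle g,k_x\otimes k_y\rangle$ maps the Hilbert tensor product $H\otimes H$ boundedly into $C([0,1]^2)$.

\begin{lemma}\label{lem:sobolev}
Any random field $W$ satisfying \eqref{eq:smooth} has an $H$-valued version with $\E\|W\|_H^4<\infty$.
\end{lemma}

\begin{proof}
Let $f_m$ be the linear interpolation of $W$ at the points $i2^{-m}$, $0\le i\le2^m$. Then
\[
\|f_m\|_H^2=W(0)^2+2^m\sum_{i=1}^{2^m}\big(W(i2^{-m})-W((i-1)2^{-m})\big)^2.
\]
The triangle inequality in $L^2(\PP)$ gives $\E\|f_m\|_H^4\le4C^4$. For $l\ge m$, the function $f_l-f_m$ vanishes at the nodes of $f_m$, so it is orthogonal to $f_m$ in $H$. Thus $\|f_l-f_m\|_H^2=\|f_l\|_H^2-\|f_m\|_H^2$. The norms $\|f_m\|_H$ therefore increase, and by monotone convergence their limit has a finite fourth moment. The same identity then shows that $(f_m)$ is almost surely Cauchy in $H$. Its limit agrees with $W$ at the dyadic points, and it is a version of $W$ because $W$ is continuous in $L^4(\PP)$.
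\end{proof}

Replacing each $W_t$ by this version changes the iterates only on a null set.

\begin{proof}[Proof of Proposition~\ref{prop:donsker}]
In the separable Hilbert space $\mathbb H=H\oplus(H\otimes H)$, consider the i.i.d.\ centered vectors and their interpolated sums
\[
Y_t=\big(e_tW_t,\ W_t\otimes W_t-\E[W\otimes W]\big),\qquad S_n(s)=\sqrt T\int_0^sY_{\lfloor rT\rfloor}\dd r.
\]
By Lemma~\ref{lem:sobolev}, the first component of $Y_0$ is bounded in $L^4$, and the second is square-integrable with a law not depending on $n$. So $\|Y_0\|_{\mathbb H}^2$ is uniformly integrable. Since $e_0$ is independent of $W_0$ and has mean $0$ and variance $1$, the two components are uncorrelated, and the covariance operator $\Gamma$ of $Y_0$ does not depend on $n$. It has finite trace, so there is a continuous $\mathbb H$-valued Brownian motion $S$ with covariance $\Gamma$ \citep[Section~4.1]{DZ}.

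Let $P_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $\mathbb H$. Theorem~\ref{thm:fd} gives $P_mS_n\Rightarrow P_mS$ for each $m$. Doob's inequality, applied at the multiples of $1/T$, gives
\[
\sup_n\E\sup_{s\le\tau}\|(1-P_m)S_n(s)\|_{\mathbb H}^2\le4(\tau+1)\operatorname{tr}\big((1-P_m)\Gamma\big)\xrightarrow[m\to\infty]{}0,
\]
and the same bound holds for $S$. Testing against bounded Lipschitz functions, we get $S_n\Rightarrow S$ in $C([0,\tau];\mathbb H)$.

The bounded map $\mathbb H\to C([0,1])\times C([0,1]^2)$ sends $S_n$ to $(Z_n,G_n)$. Let $(Z,G)$ be the image of $S$. Its covariance is $s\wedge s'$ times that of the pair $(e_0W_0(x),W_0(x)W_0(z))$, as claimed. The fields $Z$ and $G$ are jointly Gaussian and uncorrelated, hence independent.
\end{proof}

\subsection{Limit identification}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
In the definition of $\cK_nu$, replace $u(r_T,y_d)$ by $u(r,y_d)$. The error is at most $\Lambda_n\|\dot u\|/T$. Next substitute $A_n=A+T^{-1/2}\dot G_n$ and integrate the second term by parts in $r$. This gives
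\[
\cK_nu(s,x)=I_d\int_0^s\!\!\int_0^1A(x,y_d)u(r,y_d)\dd y\dd r+T^{-1/2}I_d\int_0^1Q(G_n,u)(s,x,y_d)\dd y+O_P(T^{-1}).
\]

The total variation of $h(y)=A(x,y)u(r,y)$ is bounded uniformly in $(r,x)$, and $|\int_0^1(h(y_d)-h(y))\dd y|$ is at most this variation divided by $d$. So the first term is $I_d\cK u+O_P(d^{-1})$. As $\cK u$ is Lipschitz in $x$, uniformly in $s$, this equals $\cK u+O_P(d^{-1})$.

The sequence $Q(G_n,u)$ is tight, by Proposition~\ref{prop:donsker} and the continuity of $Q$. By \eqref{eq:AA}, the second term is therefore $T^{-1/2}(J(G_n,u)+o_P(1))$. Tightness also gives $J(G_n,u)=O_P(1)$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $v_n=(1+a\cK)^{-1}(1+a_n\cK_n)u_n$. Then $v_n\Rightarrow(1+a\cK)^{-1}F$, so it suffices to show $u_n-v_n=o_P(1)$. With $D_n=a\cK-a_n\cK_n$, we have
\[
u_n-v_n=D_nv_n-a_n\cK_n(u_n-v_n).
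\]
By \eqref{eq:bound} and the discrete Gronwall inequality,
\[
\|u_n-v_n\|\le\|D_nv_n\|\prod_{0\le t<\tau T}\Big(1+\frac{a_n}T\|W_t\|^2\Big)\le e^{a_n\Lambda_n}\|D_nv_n\|.
\]

It remains to show $D_nv_n=o_P(1)$. The operator norm of $D_n$ is at most $M_n=a\tau\|A\|+a_n\Lambda_n=O_P(1)$. For each polynomial $p(s,x)$, Proposition~\ref{prop:exp} gives $D_np=o_P(1)$. Fix $\delta>0$. Since $(v_n)$ is tight and polynomials are dense in $\cC$, there are polynomials $p_1,\dots,p_k$ such that each $v_n$ lies within $\delta$ of one of them with probability at least $1-\delta$. Hence, for $\epsilon>0$,
\[
\PP(\|D_nv_n\|>2\epsilon)\le\delta+\PP\Big(\max_{j\le k}\|D_np_j\|>\epsilon\Big)+\PP(M_n>\epsilon/\delta).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
In \eqref{eq:exact} we have $b_n/a_n=\sigma/(d\sqrt T)$. So in the three cases $(a_n,b_n)$ converges to
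\[
(a,b)=(\alpha,0),\qquad(\alpha,\alpha\beta),\qquad(0,\alpha),
\]
respectively. By Proposition~\ref{prop:donsker} and \eqref{eq:AA}, $I_dZ_n=Z_n+o_P(1)$. The initial data are independent of $Z_n$, so the right-hand side of \eqref{eq:exact} converges weakly to $\Theta_0+b\xi_1$. Proposition~\ref{prop:transfer} now gives
\[
\bT_n\Rightarrow(1+a\cK)^{-1}(\Theta_0+b\xi_1).
\]
By Section~\ref{sec:exist}, this is the unique solution of the stated equation.

For the regularity assertion, $A$ is symmetric and Lipschitz, so $\partial_xA(x,y)$ is continuous in $x$ and uniformly bounded. By dominated convergence, $f\mapsto\int_0^1A(\cdot,y)f(y)\dd y$ is a bounded map from $C([0,1])$ to $C^1([0,1])$. Hence $\Theta-\Theta_0=-\alpha\cK\Theta$ is the time integral of a continuous $C^1([0,1])$-valued function.
\end{proof}

\section{Proofs for the fluctuations}

\begin{proof}[Proof of Theorem~\ref{thm:fluc}]
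Here $a_n=\alpha$ and $\gamma b_n\to\alpha\beta$. Subtract $(1+\alpha\cK)\Theta=\Theta_0$ from \eqref{eq:exact} and multiply by $\gamma$:
\[
(1+\alpha\cK_n)U_n=U_n(0,\cdot)+\gamma b_nI_dZ_n-\alpha\gamma(\cK_n-\cK)\Theta.
\]
Proposition~\ref{prop:exp} applies to $\Theta=\Theta_0-\alpha\cK\Theta$, because $\Theta_0$ has bounded variation and $\cK\Theta$ is $C^1$ in $s$ and uniformly Lipschitz in $x$. By \eqref{eq:scal}, the right-hand side therefore equals
\[
U_n(0,\cdot)+\alpha\beta Z_n-\alpha\zeta J(G_n,\Theta)+o_P(1).
\]
By independence, $(\Theta_0,U_n(0,\cdot),Z_n,G_n)\Rightarrow(\Theta_0,U_0,Z,G)$, with $(Z,G)$ independent of $(\Theta_0,U_0)$. Also $(\Theta,\dot\Theta)$ is a continuous function of $\Theta_0$. The continuous mapping theorem and Proposition~\ref{prop:transfer} give
\[
U_n\Rightarrow(1+\alpha\cK)^{-1}(U_0+\alpha\beta\xi_2+\alpha\zeta\xi_3),\qquad \xi_2=Z,\quad \xi_3=-J(G,\Theta).
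\]
This is the unique solution of \eqref{eq:sde}.

To find the law of $\xi_3$, condition on $(\Theta_0,U_0)$. Then $\xi_3$ is a bounded linear image of $G$, so it is continuous, centered, Gaussian and independent of $\xi_2$. By integration by parts, $Q(G,\Theta)(s,x,z)$ is the Wiener integral of $\Theta(\cdot,z)$ over $[0,s]$ against the Brownian motion $G(\cdot,x,z)$. The It\^o isometry gives, under the conditional law,
\[
\E\big[Q(G,\Theta)(s,x,z)\,Q(G,\Theta)(s',y,z')\big]=\tilde B(x,z,y,z')\int_0^{s\wedge s'}\Theta(r,z)\Theta(r,z')\dd r.
\]
Integrating over $z$ and $z'$ yields \eqref{eq:cov3}.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{sec:initproof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Suppose $v_n$ is linear between grid points and satisfies \eqref{eq:init}. The triangle inequality in $L^4(\PP)$ shows that $v_n$ satisfies \eqref{eq:smooth} with $C=\max(R,L)$. So $(v_n)$ is tight by Kolmogorov's criterion, and its weak limits satisfy \eqref{eq:smooth} by Fatou's lemma. Taking $v_n=\bT_n(0,\cdot)$, Lemma~\ref{lem:sobolev} shows that $\Theta_0\in H$ almost surely. In particular $\Theta_0$ has bounded variation.

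If $\Theta_0$ is deterministic, \eqref{eq:smooth} says that it is $C$-Lipschitz. Then $U_n(0,\cdot)$ differs by at most $C\gamma/d\to0$ from the linear interpolation of its values at $0,1/d,\dots,1$. That interpolation is tight by the first paragraph.
\end{proof}

\end{document}
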